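# Exact Harmonic Pole Placement with Finitely Many Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controllable linear periodic systems whose coefficients are real trigonometric polynomials. We determine when their poles can be placed so that both the gain and the Floquet transformation of the closed loop are trigonometric polynomials. The harmonic Sylvester equation then has a banded solution with a banded inverse, and it can be truncated without error. If the input matrix has rank at least two at some time, every real target matrix is obtained in this way, subject only to a necessary trace condition at the complex zeros of the input matrix. Polynomially many harmonics suffice. For such targets with distinct multipliers, these designs are dense among the smooth real designs whose Floquet transformation has constant determinant. With one input, we find all attainable poles: unless the controllability determinant is constant, either some poles are fixed or no such design exists. One controller state removes every restriction on the poles.

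## I. Introduction

Harmonic modeling replaces a linear time periodic (LTP) system by a time invariant system with infinitely many states [2]–[4]. Riedinger and Daafouz [1] used it to reduce pole placement to a harmonic Sylvester equation with a free periodic parameter $G$. Two difficulties remain in their procedure. The solution $P$ has to be invertible, and they leave open how to choose $G$ for general poles. Moreover, the equation is solved only approximately, because $P$ usually has infinitely many harmonics.

The second difficulty seems intrinsic. Even the Mathieu equation with nonzero modulation has no Floquet solution with a terminating Fourier series [5]. We show that feedback can remove both difficulties when the plant has finitely many harmonics, and we determine exactly when it does.

That controllability allows the multipliers to be assigned is due to Brunovský [6]. Kabamba [7] used sampled feedback. Kozlov [8] assigned transition matrices of periodic plants, and Abdelgalil and Georgiou [9] did so in arbitrary time for constant plants. None of these results gives a finite Floquet transformation. Canonical forms [10] give closed formulas, but they divide by a minor of the controllability matrix, so they guarantee finitely many harmonics only when this minor is constant.

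The closest algebraic result is Stafford's theorem [11], from which Quadrat and Robertz [12] obtain flat outputs for controllable systems with polynomial coefficients and at least two inputs. The same threshold appears below. Such flat outputs may involve derivatives of the input, however, and they do not provide a static gain. To our knowledge, the static problem has not been solved before.

We borrow two ideas. Underdetermined equations are solved by differential right inverses, as in Gromov [13, §2.3.8]. In the single input case we use spaces of exponential polynomials cut out by point conditions, which are familiar from the bispectral problem [14], [15].

Section II states the problem and gives three lemmas. Section III treats several inputs (Theorem 1), the approximation of a given design (Theorem 2), a single input (Theorem 3) and dynamic feedback. Section IV contains an example.

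**Notation:** Time is scaled so that the period is $2\pi$. We write $j^2=-1$ and $M'$ for the transpose of $M$. The rings of real and complex trigonometric polynomials are $R$ and $R_c=\mathbb C[e^{jt},e^{-jt}]$, and $\mathbb F$ is the field of fractions of $R$. The degree is the order of the highest harmonic.

These functions are evaluated at complex times $\tau\in\mathbb T_c:=\mathbb C/2\pi\mathbb Z$, identified with $\mathbb C\setminus\{0\}$ by $e^{j\tau}$. The ring of formal series in $t-\tau$ is $\mathcal O_\tau$, with real coefficients if $\tau$ is real. Data prescribed at $\bar\tau$ are always conjugate to those at $\tau$. Two functions *agree to order $\nu$* at $\tau$ if their difference is $O((t-\tau)^\nu)$. Convergence of periodic functions is in $C^\infty$ on the real line.

## II. Preliminaries and problem formulation

Consider the plant
$$\dot x=A(t)x+B(t)u,\qquad A\in R^{n\times n},\quad B\in R^{n\times m}.\tag{1}$$
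Calligraphic letters denote the block Toeplitz operators of periodic matrices, and $\mathcal N:=I\otimes\mathrm{diag}(jk,\ k\in\mathbb Z)$. The harmonic Sylvester equation of [1] is
$$(\mathcal A-\mathcal N)\mathcal P-\mathcal P(\Lambda\otimes\mathcal I-\mathcal N)=\mathcal B\mathcal G.$$
Its time domain form is
$$\dot P=AP-P\Lambda-BG.\tag{2}$$
If $P$ is periodic and invertible, then $u=-Kx$ with $K:=GP^{-1}$ gives $\dot z=\Lambda z$ for $z:=P^{-1}x$.

**Definition 1.** A real gain $K\in R^{m\times n}$ is a *finite design* with target $\Lambda\in\mathbb C^{n\times n}$ if (2) holds with $G=KP$ for some $P\in R_c^{n\times n}$ such that $\det P\not\equiv0$. Its *poles* are the $n$ eigenvalues of $\Lambda$, taken modulo $j\mathbb Z$.

**Proposition 1.** For a finite design, $P^{-1}\in R_c^{n\times n}$ and $\operatorname{tr}(A-BK)\equiv\operatorname{Re}\operatorname{tr}\Lambda$. If $P$ is real, its determinant is constant.

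*Proof.* Liouville's formula gives $\frac{d}{dt}\det P=(\operatorname{tr}(A-BK)-\operatorname{tr}\Lambda)\det P$ on $\mathbb C$. Hence $\det P$ has no zero, and it is a monomial $ce^{jkt}$. This proves the first and last claims. It also gives $\operatorname{tr}(A-BK)=\operatorname{tr}\Lambda+jk$, whose left side is real. ∎

Thus $\mathcal K$, $\mathcal P$ and $\mathcal P^{-1}$ are all banded. Our problem is to find the targets and poles of finite designs. We first collect the tools.

We use the following consequence of Taylor's formula without further comment. Let $\sigma$ be smooth and periodic, with zeros of finite order. If $f_i\to0$ and each $f_i$ vanishes at these zeros to at least the same order, then $f_i/\sigma$ is smooth and tends to $0$.

**Lemma 1.** Let $S\subset\mathbb T_c$ be finite and closed under conjugation, and let $\nu\ge1$.

(a) Given $f_\tau\in\mathcal O_\tau$ for $\tau\in S$, some $f\in R$ of degree at most $\nu|S|$ agrees with them to order $\nu$.

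(b) Given $Y_\tau\in SL_2(\mathcal O_\tau)$ for $\tau\in S$, some $Y\in SL_2(R)$ of degree at most $4\nu|S|$ agrees with them to order $\nu$.

Suppose that the data at the real points of $S$ are the Taylor series of a smooth periodic function with values in $\mathbb R$, respectively $SL_2(\mathbb R)$. Then, without the degree bound, the interpolant can be taken arbitrarily close to this function.

*Proof.* (a) Use Hermite interpolation in $e^{jt}$ and take the real part. To approximate $f^0$, let $f_1$ interpolate to order $2\nu$, and set $\sigma:=\prod_{\tau\in S}(1-\cos(t-\tau))^\nu\in R$. Take $f=f_1+\sigma g$, where $g$ is a Fourier sum of the smooth function $(f^0-f_1)/\sigma$.

(b) Let $E_+(a)$ and $E_-(a)$ be the upper and lower unipotent matrices with off-diagonal entry $a$. If $\det Y=1$ and $Y_{21}$ is invertible, then
$$Y=E_+\big((Y_{11}-1)/Y_{21}\big)\,E_-(Y_{21})\,E_+\big((Y_{22}-1)/Y_{21}\big).$$
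Over $\mathcal O_\tau$, this applies either to $Y_\tau$ or to $E_-(1)Y_\tau$. Each $Y_\tau$ is therefore a product $E_-E_+E_-E_+$. Interpolate its four arguments by (a).

A smooth loop $Y^0$ is the rotation of angle $kt$, for some $k\in\mathbb Z$, times a contractible loop. The latter is a product of smooth loops close to $I$, and each of these is a product $E_-E_+E_-E_+$ with smooth arguments. Approximate all the arguments by (a), keeping their expansions at the real points of $S$. At the other points their expansions are free, and we choose them so that the whole product is $Y_\tau$. ∎

Let $(F,H)$ be a pair over $\mathbb F$ with $k$ states, and put $\nabla:=\frac d{dt}-F$. The following properties are equivalent [16]:

- the pair is controllable on one, or on every, real interval without poles;
- no nonzero solution of $\dot\psi=-\psi F$ on such an interval satisfies $\psi H\equiv0$;
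- $[H,\nabla H,\dots,\nabla^{k-1}H]$ has rank $k$ over $\mathbb F$.

**Lemma 2.** If $(F,H)$ is controllable, the operator $(x,u)\mapsto\nabla x-Hu$ has a right inverse which is a differential operator over $\mathbb F$ of order less than $k$.

*Proof.* Put $H^{[i]}:=\nabla^iH$. Cramer's rule gives matrices $C_i$ over $\mathbb F$ with $\sum_{i<k}H^{[i]}C_i=I$. Since $\nabla(H^{[i]}g)=H^{[i+1]}g+H^{[i]}\dot g$, we have
$$H^{[i]}g=\nabla\Big(\sum_{l<i}(-1)^lH^{[i-1-l]}g^{(l)}\Big)+(-1)^iHg^{(i)}.$$
Apply this to $g=C_if$ and sum over $i$. ∎

If (1) is controllable, Lemma 2 applies to (2), viewed as a system with state $P$ and input $G$, for any number of columns. Indeed, $(Pe^{\Lambda t},-Ge^{\Lambda t})$ consists of independent copies of (1).

**Lemma 3.** Let $L$ be a matrix differential operator over $R$ with a differential right inverse over $\mathbb F$. Let $f$ have entries in $R$, and assume that $Lw=f$ has a solution $w_\tau$ over $\mathcal O_\tau$ for every $\tau$.

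(a) For any finite set $S$ and any $\nu$, there is a solution over $R$ which agrees with $w_\tau$ to order $\nu$ on $S$. Its degree is bounded by a fixed polynomial in $\nu$, $|S|$, and the orders and degrees of $L$, $f$ and the right inverse (written over a common denominator).

(b) If, for real $\tau$, the $w_\tau$ are the Taylor series of a smooth periodic solution $w^0$, then, without the degree bound, this solution can be taken arbitrarily close to $w^0$.

*Proof.* Let the right inverse $Q_0$ have order $k$ and common denominator $\rho$. With $\delta:=\rho^{k+1}$, the operator $Qg:=Q_0(\delta g)$ has coefficients in $R$, and $LQg=\delta g$. Enlarge $S$ so that it contains the zeros of $\delta$ and is closed under conjugation.

By Lemma 1, choose $w_1$ over $R$ which agrees with $w_\tau$ on $S$ to order $\nu+k+\operatorname{ord}L+2\deg\delta$. Then $g:=(f-Lw_1)/\delta$ has no pole in $\mathbb T_c$, so its entries are in $R$. It vanishes to order $\nu+k$ on $S$. Thus $w:=w_1+Qg$ proves (a). For (b), let $w_1\to w^0$. Then $g\to0$ and $w\to w^0$. ∎

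## III. Main results

### A. Exact placement with several inputs

By Proposition 1, a real target must satisfy the following condition.

> **(T)** At every $\tau\in\mathbb T_c$, the function $\operatorname{tr}A-\operatorname{tr}\Lambda$ vanishes to at least the same order as the matrix $B$.

The condition is empty unless all entries of $B$ have a common complex zero.

**Theorem 1.** Assume that (1) is controllable and that $\operatorname{rank}B(t)\ge2$ for some $t$. A matrix $\Lambda\in\mathbb R^{n\times n}$ is the target of a finite design if and only if (T) holds. In that case $P$ can be taken real, with $K$, $P$ and $P^{-1}$ of degree at most $(nd)^c$. Here $d\ge1$ bounds the degrees of $A$ and $B$, and $c$ is an absolute constant.

*Proof.* Assume (T). It suffices to solve (2) over $R$ together with the nonlinear equation $\det P=1$. We choose $n-2$ columns generically. We then confine the last two to an affine space on which $\det P=1$ holds identically, but which is still large enough for Lemma 3.

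By the real Schur form we may assume that
$$\Lambda=\begin{pmatrix}\Lambda_1&\Lambda_{12}\\0&\Lambda_2\end{pmatrix},\qquad\Lambda_2\in\mathbb R^{2\times2}.$$
With $P=[P_1\ P_2]$ and $G=[G_1\ G_2]$, equation (2) becomes
$$\dot P_1=AP_1-P_1\Lambda_1-BG_1,\tag{3}$$
$$\dot P_2=AP_2-P_2\Lambda_2-P_1\Lambda_{12}-BG_2.\tag{4}$$
If $n=2$, the blocks of size $n-2$ are empty.

*Step 1: the first columns.* As $R_c$ is a principal ideal domain, $B=\beta B_0$ with $\beta\in R_c$ and $B_0(\tau)\ne0$ for all $\tau$. We claim that (3) has a solution over $R$ such that:

- (G1) $P_1(\tau)$ has rank $n-2$ for every $\tau$;
- (G2) for every $\tau$, the range of $P_1(\tau)$ does not contain that of $B_0(\tau)$;
- (G3) $[P_1\ B]$ has rank $n$ over $\mathbb F$.

This is clear for $n=2$. Let $n>2$. Any value $P_1(\tau)$, real if $\tau$ is real, extends to a formal solution with $G_1=0$. By Lemmas 2 and 3(a), this value is taken by a solution over $R$ whose degree is bounded independently of $\tau$. Let $\mathcal E$ be the finite dimensional space of solutions obeying this bound. Evaluation at any $\tau$ maps its complexification $\mathcal E_c$ onto $\mathbb C^{n\times(n-2)}$.

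Fix $\tau$ and a nonzero column $b$ of $B_0(\tau)$. If (G1) or (G2) fails at $\tau$, then $P_1(\tau)$ is not injective as a map into $\mathbb C^n/\mathbb Cb$. Rank deficient matrices of size $(n-1)\times(n-2)$ have codimension two. The algebraic set of failing pairs in $\mathbb T_c\times\mathcal E_c$ therefore has dimension at most $\dim\mathcal E_c-1$. Its projection lies in a proper algebraic subset of $\mathcal E_c$.

Evaluation at a time where $\operatorname{rank}B\ge2$ shows that (G3) also holds outside a proper algebraic subset. Almost every element of $\mathcal E$ thus satisfies (G1)–(G3).

*Step 2: reduction to a $2\times2$ determinant.* The union of the ranges of the $P_1(\tau)$ has dimension at most $n-1$, so it misses some $v\in\mathbb R^n$. By (G1), the maximal minors of $[P_1\ v]$ have no common zero. The real part of a Bézout identity for them supplies one more column. We obtain $W\in R^{n\times2}$ with $\det[P_1\ W]=1$.

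Define matrices over $R$ by
$$AW-\dot W=P_1A_{12}+WA_2,\qquad B=P_1B_1+WB_2.$$
The substitution $x=P_1x_1+Wx_2$, $u=\tilde u-G_1x_1$ turns (1) into the controllable system
$$\dot x_1=\Lambda_1x_1+A_{12}x_2+B_1\tilde u,\qquad\dot x_2=A_2x_2+B_2\tilde u.\tag{5}$$
Write $P_2=P_1X+WY$ and $G_2=G_1X+U$. Then $\det P=\det Y$, and (4) is equivalent to
$$\dot X-\Lambda_1X+X\Lambda_2-A_{12}Y+B_1U=-\Lambda_{12},\tag{6}$$
$$\dot Y-A_2Y+Y\Lambda_2+B_2U=0.\tag{7}$$
By (G3), $B_2$ has a nonzero $2\times2$ minor $\mu$. Choose $J$ over $\mathbb F$ such that $B_2J=I$ and $\mu J$ has entries in $R$.

*Step 3: local solutions.* Liouville's formula for $[P_1\ W]$ gives
$$\operatorname{tr}A_2-\operatorname{tr}\Lambda_2=\operatorname{tr}A-\operatorname{tr}\Lambda-\operatorname{tr}\big(B[G_1\ 0][P_1\ W]^{-1}\big).$$
By (G2), $B_2$ and $B$ vanish to the same order at each $\tau$. By (T), the left side is therefore $\operatorname{tr}(B_2K_\tau)$ for some $K_\tau$ over $\mathcal O_\tau$. Solve
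$$\dot Y_\tau=(A_2-B_2K_\tau)Y_\tau-Y_\tau\Lambda_2,\qquad Y_\tau(\tau)=I,$$
and put $U_\tau:=K_\tau Y_\tau$. This is a formal solution of (7) with $\det Y_\tau=1$.

*Step 4: a line in $SL_2$.* Over $\mathbb F$, set
$$M:=B_1J,\qquad H_1:=A_{12}+\Lambda_1M-MA_2-\dot M,\qquad H_2:=B_1-MB_2.$$
For a constant $2\times(n-2)$ matrix $\Psi$, put $\Theta_\Psi:=e^{\Lambda_2t}\Psi e^{-\Lambda_1t}H_1$.

As $\Psi$ varies, each entry of $\Theta_\Psi$ ranges over a space of meromorphic functions of dimension less than $h:=2n$. Choose a nonreal $\tau_0\in\mathbb C$ at which $\mu$ and the Wronskians of these spaces do not vanish. Every entry that is not identically zero then vanishes at $\tau_0$ to order less than $h$.

Put $s:=t-\tau_0$ and $\nu:=2\deg\mu+4h$. By Lemma 1, choose $a\in R$ and $Y_0\in SL_2(R)$ as follows. At each zero $\tau$ of $\mu$, $Y_0$ agrees with $Y_\tau$ to order $\nu$. At $\tau_0$, to order $\nu$,
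$$a=s^{2h},\qquad Y_0=\begin{pmatrix}0&1\\-1&s^h-s^{2h}\end{pmatrix}.$$
Let $N:=(-a,\ 1)'(1,\ a)$ and $Y_1:=Y_0N$. Since $N^2=0$, we have $\det(Y_0+\eta Y_1)=1$ for every scalar function $\eta$. Moreover,
$$Y_1=\begin{pmatrix}1&s^{2h}\\s^h&s^{3h}\end{pmatrix}+O(s^{4h}).\tag{8}$$

Substituting $Y=Y_0+\eta Y_1$ in (6)–(7) gives a linear equation over $R$,
$$L(X,U,\eta)=f.\tag{9}$$
It has a formal solution with $\eta=0$ at every $\tau$. Indeed, take
$$U:=U_\tau-J(\dot Y_0-A_2Y_0+Y_0\Lambda_2+B_2U_\tau).\tag{10}$$
This has no pole, because the bracket is divisible by $\mu$ in $\mathcal O_\tau$. It solves (7) with $Y=Y_0$, and (6) is then a regular linear differential equation for $X$.

*Step 5: a right inverse of $L$.* Put $\tilde X:=X-\eta MY_1$. The first component of $L$, minus $M$ times the second, is
$$\dot{\tilde X}-\Lambda_1\tilde X+\tilde X\Lambda_2-\eta H_1Y_1+H_2U.\tag{11}$$
Since $B_2J=I$ and $H_2J=0$, adding a term $Jg$ to $U$ changes the second component of $L$ by $g$ and leaves (11) unchanged. By Lemma 2, it is therefore enough to prove that (11), with state $\tilde X$ and inputs $(\eta,U)$, is controllable.

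By the adjoint criterion, we must show that $\Psi=0$ whenever
$$\operatorname{tr}(\Theta_\Psi Y_1)\equiv0,\qquad\Psi e^{-\Lambda_1t}H_2\equiv0.$$
These identities extend meromorphically to $\mathbb C$. By (8), the first gives, for $\Theta=\Theta_\Psi$,
$$\Theta_{11}+s^h\Theta_{12}+s^{2h}\Theta_{21}+s^{3h}\Theta_{22}=O(s^{4h}).$$
By the choice of $\tau_0$, the first nonzero term on the left would have order below $4h$ and below the orders of all later terms. Hence $\Theta\equiv0$, and $\Psi e^{-\Lambda_1t}[H_1\ H_2]\equiv0$.

In (5), the variable $\tilde x:=x_1-Mx_2$ satisfies
$$\dot{\tilde x}=\Lambda_1\tilde x+H_1x_2+H_2\tilde u.$$
The pair $(\Lambda_1,[H_1\ H_2])$ is thus controllable, and $\Psi=0$.

Lemma 3 now solves (9) over $R$. This gives a solution of (2) over $R$ with $\det P=1$, and $K:=G\operatorname{adj}P$ is a finite design.

*Step 6: degrees.* Call a quantity *moderate* if it is bounded by a fixed power of $nd$. Lemma 2 is used for two systems, each with at most $n^2$ states. By Cramer's rule, moderate data give a right inverse of moderate order and degree. Lemma 3(a) then makes the degrees of $P_1$ and $G_1$ moderate.

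Bézout multipliers in one variable have degrees linear in those of the data. Hence $W$, the matrices in (5), $\mu$, $J$, $M$, $H_1$ and $H_2$ have moderate degrees. Step 4 interpolates to moderate order at no more than $2\deg\mu+2$ points, so the same holds for $Y_0$ and $Y_1$. A second use of Lemma 3(a) bounds $X$, $U$ and $\eta$, and hence $P$, $G$, $\operatorname{adj}P$ and $K$. ∎

**Remark 1.** For these plants and targets, Theorem 1 answers the question of [1]: the parameter $G$ just constructed gives a solution whose determinant is a nonzero constant. No assumption is made on the Jordan form of $\Lambda$, on its position relative to the open loop poles, or on the constancy of the controllability indices.

**Remark 2.** The phasors of $P$ satisfy the truncated Sylvester equation of [1] exactly as soon as the truncation order reaches $\deg P$. The closed loop resolvent is
$$\mathcal P\,(\lambda-\Lambda\otimes\mathcal I+\mathcal N)^{-1}\,\mathcal P^{-1},$$
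a banded matrix whose entries are rational in $\lambda$. If $\Lambda$ is Hurwitz, the steady state response to a trigonometric polynomial is again a trigonometric polynomial.

### B. Approximating a given design

A gain is usually chosen for more than its poles. The next theorem shows that finite designs come arbitrarily close to a given one. By Proposition 1, its hypothesis on the determinant cannot be dropped.

**Theorem 2.** Let the plant be as in Theorem 1. Let $\Lambda$ be real and satisfy (T), and assume that $e^{2\pi\Lambda}$ has distinct eigenvalues. Let $(P^0,G^0)$ be a smooth real periodic solution of (2) with $\det P^0$ a nonzero constant. Then it is a limit of solutions over $R$ with the same determinant. In particular, $K^0:=G^0(P^0)^{-1}$ is a limit of finite designs with exactly the same target.

*Proof.* After a constant change of basis, $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_2$ of size two, and $\det P^0=1$. Since the multipliers are distinct, the operator
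$$X\mapsto\dot X-\Lambda_1X+X\Lambda_2\tag{12}$$
has a continuous inverse on smooth periodic matrices. We first make $P_1$ a trigonometric polynomial, and then $P_2$.

*Step 1: linear approximation.* Let $C^0$ be the last two rows of $(P^0)^{-1}$, and put $\Gamma^0:=C^0B$. For a constant row $c\ne0$, the row $\psi:=ce^{-\Lambda_2t}C^0$ never vanishes and solves $\dot\psi=-\psi(A-BK^0)$.

Suppose that $\psi B$ had zero Taylor series at some time. The Taylor series of $\psi$ would then solve $\dot\psi=-\psi A$, hence converge, and would annihilate $B$. This contradicts controllability. Therefore
$$ce^{-\Lambda_2t}\Gamma^0\ \text{ has no zero of infinite order.}\tag{13}$$
In particular, $\sigma^0:=\operatorname{tr}(\Gamma^0(\Gamma^0)')$ has a finite set $S$ of real zeros, all of order less than some $\nu$.

By Lemma 3(b), there are solutions $(P^i,G^i)\to(P^0,G^0)$ of (2) over $R$ which agree with $(P^0,G^0)$ to order $\nu$ on $S$. By Lemma 3(a), solutions of (3) of bounded degree that vanish to order $\nu$ on $S$ take arbitrary values at any $\tau\notin S$. Add a small generic solution of this kind to $(P_1^i,G_1^i)$. The dimension count in Step 1 of Theorem 1, over $\mathbb T_c\setminus S$, gives (G1) and (G2) outside $S$, and (G3). Property (G1) also holds on $S$, where $P^i=P^0$.

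*Step 2: restoring the determinant.* For large $i$, define $K^i$, $C^i$, $\Gamma^i$ and $\sigma^i$ from $(P^i,G^i)$ in the same way, and put
$$\epsilon^i:=\tfrac d{dt}\log\det P^i=\operatorname{tr}\big(B(K^0-K^i)\big).$$
Both $\epsilon^i$ and $\sigma^i-\sigma^0$ tend to zero and vanish to order $\nu$ on $S$. Hence $\sigma^i/\sigma^0\to1$ and $\epsilon^i/\sigma^i\to0$.

Fix a closed interval in $(0,2\pi)\setminus S$. Consider the smooth $m\times2$ matrices $\kappa$ supported there with $\operatorname{tr}(\Gamma^0\kappa)\equiv0$. We claim that
$$\kappa\mapsto\int_0^{2\pi}e^{-\Lambda_2t}\,\Gamma^0\kappa\,e^{\Lambda_2t}\,dt\tag{14}$$
maps them onto the traceless matrices.

Let $\Psi$ annihilate the image for the trace pairing. Then $\Psi e^{-\Lambda_2t}\Gamma^0=\phi(t)e^{-\Lambda_2t}\Gamma^0$ on the interval, for a continuous scalar $\phi$. The values of $\phi$ are eigenvalues of $\Psi$, so $\phi$ is constant. By (13), $\Psi=\phi I$, which proves the claim.

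Choose a linear family $\kappa_\theta$, $\theta\in\mathbb R^3$, on which (14) is bijective, and set
$$k^i_\theta:=\kappa_\theta+\frac{\epsilon^i-\operatorname{tr}(\Gamma^i\kappa_\theta)}{\sigma^i}\,(\Gamma^i)'.$$
Then $k^i_\theta\to\kappa_\theta$ and $\operatorname{tr}(\Gamma^ik^i_\theta)=\epsilon^i$. The solution of
$$\dot Y=(\Lambda_2-\Gamma^ik^i_\theta)Y-Y\Lambda_2,\qquad Y(0)=(\det P^i(0))^{-1/2}I,$$
therefore has determinant $1/\det P^i$.

The maps $\theta\mapsto Y(2\pi)Y(0)^{-1}\in SL_2(\mathbb R)$ converge locally in $C^1$. Their limit sends $0$ to $I$, and its derivative there is (14) up to sign and conjugation. By the inverse function theorem, there are $\theta^i\to0$ for which $Y$ is periodic. Then $k:=k^i_{\theta^i}\to0$ and $Y\to I$.

Let $X$ be the periodic matrix whose image under (12) is the first $n-2$ rows of $-(P^i)^{-1}BkY$. Then $X\to0$. Substitution shows that
$$P_2:=P_1^iX+P_2^iY,\qquad G_2:=G_1^iX+G_2^iY+kY$$
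solves (4), with $\det[P_1^i\ P_2]=1$. These smooth solutions converge to $(P_2^0,G_2^0)$.

*Step 3: the last two columns.* Fix a large $i$, and run Steps 2–5 of Theorem 1 with $P_1=P_1^i$. The smooth solution just found corresponds to a solution $(\hat X,\hat Y,\hat U)$ of (6)–(7) with $\det\hat Y=1$. At real $\tau$, use its Taylor series as $(Y_\tau,U_\tau)$. At nonreal $\tau$, (G2) holds and the earlier construction applies.

By Lemma 1, we may let $Y_0\to\hat Y$. Formula (10), with $\hat U$ in place of $U_\tau$, gives smooth periodic matrices $U\to\hat U$. Inverting (12) gives solutions $X\to\hat X$ of (6) with $Y=Y_0$. For each such $Y_0$, the triple $(X,U,0)$ is a smooth periodic solution of (9). Lemma 3(b) approximates it by solutions over $R$, and all of these have $\det P=1$. ∎

### C. A single input

Let $m=1$ and $B=b$, and assume that (1) is controllable. With $\nabla=\frac d{dt}-A$, put
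$$\Delta:=\det[b,\nabla b,\dots,\nabla^{n-1}b]\ne0,\qquad D:=2\deg\Delta.$$
Thus $\Delta$ has $D$ zeros in $\mathbb T_c$, counted with multiplicity.

An *output* is a function
$$y=\det[b,\nabla b,\dots,\nabla^{n-2}b,\ x],$$
where $(x,u)$ is a complex trajectory of (1) that is entire in $t$. Let $V(\lambda)$ be the space of outputs of the form
$$\sum_{k=0}^{D-1}c_k(t)\,e^{(\lambda+jk)t},\qquad c_k\in\mathbb C[t].$$
Put $V_*:=\sum_{\lambda\in\mathbb C}V(\lambda)$ and $r:=\dim V_*$. The space $V_*$ depends only on the plant. It is invariant under conjugation and under the shift $y(t)\mapsto y(t+2\pi)$.

**Theorem 3.** We have $r\le D$, and $r=0$ if and only if $\Delta$ is constant. Let $e^{2\pi\lambda_1^*},\dots,e^{2\pi\lambda_r^*}$ be the eigenvalues of the shift on $V_*$.

(a) If $r>n$, there is no finite design.

(b) If $r\le n$, the pole lists of finite designs are exactly, modulo $j\mathbb Z$, the lists made of $\lambda_1^*,\dots,\lambda_r^*$ and an arbitrary self-conjugate list of $n-r$ numbers.

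*Proof. Step 1: the output determines the trajectory.* Write $y=q_0x$, and put $q_{i+1}:=\dot q_i+q_iA$. Differentiating the products $q_i\nabla^lb$ shows that they vanish for $i+l<n-1$ and equal $(-1)^i\Delta$ for $i+l=n-1$. Hence the matrix with rows $q_0,\dots,q_{n-1}$ has determinant $\pm\Delta^{n-1}$, and
$$y^{(i)}=q_ix\quad(i<n),\qquad y^{(n)}=q_nx+(-1)^{n-1}\Delta u.\tag{15}$$
So $(x,u)$ is recovered from $y$ by a differential operator over $\mathbb F$. For $n$ trajectories, the Wronskian of the outputs is
$$\operatorname{Wr}(y_1,\dots,y_n)=\pm\Delta^{n-1}\det[x_1,\dots,x_n].\tag{16}$$

*Step 2: local conditions.* Let $\Delta$ vanish to order $d_\tau$ at $\tau$, and put $s:=t-\tau$. By controllability, there is a fundamental matrix $\Phi$ of $A$ such that the entries of $\tilde b:=\Phi^{-1}b$ have distinct orders $\beta_1<\dots<\beta_n$ at $\tau$. With $x=\Phi\tilde x$, we have $\dot{\tilde x}=\tilde bu$ and
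$$y=\det\Phi\cdot\det[\tilde b,\dots,\tilde b^{(n-2)},\tilde x].$$
The Wronskian of $k$ series with distinct orders has order equal to the sum of these orders minus $\binom k2$. Thus $d_\tau=\sum\beta_i-\binom n2$. For the same reason, the outputs with $u=0$ and $\tilde x$ a coordinate vector have the distinct orders $d_\tau+n-1-\beta_i$.

If $\tilde x(\tau)=0$ and $u$ has order $k$, then $y$ has order exactly $d_\tau+n+k$. Indeed, its coefficient at that order is a nonzero multiple of
$$\det\big[1,\beta_i,\dots,\beta_i^{n-2},(\beta_i+k+1)^{-1}\big]_{i=1}^n.$$
Clearing denominators turns this into a Vandermonde determinant, up to column operations. Every formal series of order at least $d_\tau+n$ is therefore a formal output.

Exactly $d_\tau$ orders are missed by formal outputs, and their sum is
$$\binom{d_\tau+n}2-\sum_i(d_\tau+n-1-\beta_i)=\binom{d_\tau}2+d_\tau.\tag{17}$$
Formal outputs are thus defined by $d_\tau$ conditions $(p(\frac d{dt})y)(\tau)=0$, where the degrees of the polynomials $p$ are the missed orders. The same polynomials serve at all points of $\tau+2\pi\mathbb Z$. An entire function satisfying all these conditions is an output, since the meromorphic trajectory given by (15) then has no pole.

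*Step 3: the dimension count.* Choose representatives $\tau\in\mathbb C$ of the zeros of $\Delta$, and form the $D\times D$ polynomial matrix
$$\Pi(\lambda):=\big[p(\lambda+jk)\,e^{jk\tau}\big]_{(\tau,p),\ 0\le k<D}.$$
Expand $p(\lambda+jk)=\sum_ip^{(i)}(\lambda)(jk)^i/i!$ and apply the Cauchy–Binet formula. Each nonzero term selects $d_\tau$ distinct derivative orders $i$ at each $\tau$.

By (17), the selection $0,\dots,d_\tau-1$ gives a product of Wronskians of total degree exactly $D$, times a nonzero confluent Vandermonde determinant. Every other selection gives a lower degree. Hence $\deg\det\Pi=D$.

Let $y=\sum_ke^{jkt}f_k$ with $f\in e^{\lambda t}\mathbb C[t]^D$. The conditions of Step 2 say that row $(\tau,p)$ of $\Pi(\frac d{dt})f$ vanishes on $\tau+2\pi\mathbb Z$. This row is a polynomial times $e^{\lambda t}$, so the conditions are equivalent to $\Pi(\frac d{dt})f=0$. By the Smith form, $\dim V(\lambda)$ is the multiplicity of $\lambda$ as a root of $\det\Pi$. Therefore
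$$\sum_\lambda\dim V(\lambda)=D,\tag{18}$$
which proves the first sentence of the theorem.

*Step 4: widths.* Consider a nonzero exponential polynomial whose exponents are congruent modulo $j\mathbb Z$. Its *width* is the difference of the imaginary parts of its top and bottom exponents.

Let $V$ be a finite dimensional, shift invariant space of outputs that are exponential polynomials. Each generalized eigenspace of the shift involves one congruence class of exponents. It is filtered both by top exponent and by bottom exponent, and two filtrations admit a common adapted basis. Collect these bases as $y_1,y_2,\dots$, with widths $w_1,w_2,\dots$.

The elements of $V$ with exponents in a given segment of a congruence class are spanned by the $y_i$ with that property. Consequently the list of pairs of extreme exponents of the $y_i$ depends only on $V$, and
$$\sum_\lambda\dim(V\cap V(\lambda))=\sum_i\max(D-w_i,0).\tag{19}$$
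The top terms of the $y_i$ are linearly independent, so their Wronskian is nonzero. It is the top term of $\operatorname{Wr}(y_1,y_2,\dots)$. The same holds for the bottom terms. This Wronskian therefore has width $\sum w_i$.

*Step 5: necessity.* Given a finite design, let $V$ consist of the outputs of the trajectories $x=Pe^{\Lambda t}c$, $c\in\mathbb C^n$. It has dimension $n$, and the shift acts on it as $e^{2\pi\Lambda}$. Since $\det P$ is a monomial, (16) gives $\sum w_i=(n-1)D$. With (18) and (19),
$$D=\sum_i(D-w_i)\le\sum_i\max(D-w_i,0)\le\sum_\lambda\dim V(\lambda)=D.$$
Equality holds throughout. Hence $V_*\subset V$ and all $w_i\le D$. In particular, $r\le n$.

The $y_i$ with $w_i<D$ form a basis of $V_*$. The other $n-r$ have the even width $D$, so the midpoints of their extreme exponents represent the remaining poles. These midpoints form a self-conjugate list, because $V$ is invariant under conjugation.

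*Step 6: sufficiency.* Let $r\le n$, and start from $V=V_*$. The elements of its adapted basis with $w_i<D$ span every $V(\lambda)$, so they make up the whole basis. By (18) and (19), their widths add up to $(r-1)D$.

Let $V^+(\lambda)$ be the space of exponential polynomial outputs with exponents $\lambda+jk$, $|k|\le D/2$. For polynomial coefficients of degree less than $l$, the conditions of Step 2 give at most $Dl$ equations in $(D+1)l$ unknowns. So $V^+(\lambda)$ is infinite dimensional and contains a nonzero element with constant coefficients. We enlarge $V$ for each prescribed pole as follows.

- For a real $\lambda$, add a real element of $V^+(\lambda)\setminus V$ of least polynomial degree. The shift minus $e^{2\pi\lambda}$ lowers this degree, and hence maps the element into $V$.
- For a pair $\lambda,\bar\lambda$, add a nonzero element of $V^+(\lambda+jk)$ with constant coefficients, together with its conjugate. Take $k$ so large that their exponents are disjoint from each other and from those already used.

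We reach a space of dimension $n$, invariant under shift and conjugation, on which the shift has the required eigenvalues. It has a basis whose widths add up to at most $(n-1)D$. Its Wronskian is a nonzero eigenfunction of the shift, of width at most $(n-1)D$. It therefore has at most $(n-1)D$ zeros modulo $2\pi$.

Let $X$ and $U$ collect the states and inputs of a real basis. By (16), $\det X$ has no complex zero. Choose $\Lambda$ such that the shift acts on this basis by $e^{2\pi\Lambda}$. The row of basis outputs times $e^{-\Lambda t}$ is a periodic exponential polynomial, so its entries are in $R_c$.

By (15), $P:=Xe^{-\Lambda t}$ and $G:=-Ue^{-\Lambda t}$ are rational in $e^{jt}$. They are entire, and so is $P^{-1}$. All three therefore have entries in $R_c$. The gain $K:=GP^{-1}=-UX^{-1}$ is real, and it is the required finite design. ∎

**Remark 3.** The fixed poles are the roots of $\det\Pi$ modulo $j\mathbb Z$. They are not uncontrollable modes, and other periodic gains move them [6]. Theorem 3 says that moving one of them forces $K$ or $P$ to have infinitely many harmonics.

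### D. Arbitrary poles and dynamic feedback

**Corollary 1.** Assume that $B(t)$ has rank $m$ for some $t$. Finite designs realize every self-conjugate list of $n$ poles if and only if (1) is controllable and one of the following holds:

1. $m\ge2$, and the entries of $B$ have no common complex zero;
2. $m=1$, and $\Delta$ is constant.

*Proof.* If (1) is not controllable, the adjoint solutions annihilating $B$ form a nonzero shift invariant space. They solve the adjoint equation of every closed loop, so some pole is fixed. If $B(\tau)=0$, Proposition 1 allows at most one value of $\operatorname{Re}\operatorname{tr}\Lambda$. The remaining cases follow from Theorems 1 and 3. ∎

**Corollary 2.** Let (1) be controllable, with any number of inputs, and add one controller state $\dot\xi=v$.

(a) Every real matrix of size $n+1$ is the target of a finite design for the extended plant.

(b) Let $K^0=G^0(P^0)^{-1}$ come from any smooth, real, periodic, invertible solution of (2) with real $\Lambda$. Let $\lambda_0\in\mathbb R$ and $\Lambda_e:=\operatorname{diag}(\Lambda,\lambda_0)$, and assume that $e^{2\pi\Lambda_e}$ has distinct eigenvalues. Then there are finite designs with target $\Lambda_e$ converging to a block diagonal gain whose first block is $K^0$.

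*Proof.* The extended plant is controllable. Its input matrix $\operatorname{diag}(B,1)$ never vanishes and has rank at least two at some time. Theorem 1 gives (a). For (b), the matrix $\operatorname{diag}(P^0,1/\det P^0)$ has determinant one and solves the extended equation (2) with a block diagonal parameter whose first block is $G^0$. Apply Theorem 2. ∎

## IV. Illustrative example

### A. A fixed pole and its removal

Consider
$$\dot x_1=x_1+x_2\cos t,\qquad\dot x_2=u.$$
Here $\Delta=\cos t$, so the plant is controllable and $D=2$. The output is $y=-x_1$. The trajectory $x=(e^t,0)$ shows that $e^t$ belongs to both $V(1)$ and $V(1-j)$. By (18), $V_*=\mathbb Ce^t$. Every static finite design therefore has the unstable pole $1$, while its second pole can be any real number.

Now use the first order controller
$$\dot\xi=\xi-x_2\sin t,$$
$$u=-(25\cos t+15\sin t)\,x_1-8x_2-(15\cos t-25\sin t)\,\xi.$$
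In the coordinates $z_1:=x_1\cos t-\xi\sin t$, $z_2:=x_1\sin t+\xi\cos t$ and $z_3:=x_2$, the closed loop is exactly
$$\dot z=\begin{pmatrix}1&-1&1\\1&1&0\\-25&-15&-8\end{pmatrix}z,$$
with poles $-1$, $-2$ and $-3$. The gain, the transformation and its inverse all have degree one.

In this example, $\xi$ is the fictitious quadrature axis used for single phase converters [17]. Corollary 2 shows that one added state is enough for every controllable plant with finitely many harmonics.

### B. Open questions

We have not optimized the exponent $c$ in Theorem 1, and the least number of harmonics needed is unknown. We also do not know whether Theorem 2 holds for all targets with repeated multipliers. Plants with infinitely many harmonics, such as the numerical example of [1], are outside the scope of the three theorems.

## V. Conclusion

For controllable periodic plants with finitely many harmonics, we have determined when harmonic pole placement has an exact banded solution. With two or more independent inputs, the only obstruction for a real target is Liouville's formula at the complex zeros of the input matrix. With one input, the zeros of the controllability determinant create fixed poles, and the other poles are free whenever a finite design exists. One controller state removes both obstructions. It also allows any smooth real design with distinct multipliers to be approximated by finite ones without moving its poles.
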